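\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\begin{document}

\title{Traffic Light Queues with Irrational Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal shows red for $\ell$ time units, then green for $\ell$, and is read at
integer times. A car arrives with probability $p<1/2$ at each step. We allow
$\ell\geq1$ to be real. The clumping formula for the longest line up to time
$n$ holds if and only if $\ell$ is a fraction with odd denominator. For every
irrational $\ell$, the longest line exceeds the predicted logarithm by an
unbounded amount, at least along a subsequence. The excess has order $\ln\ln n$
if $\ell$ has bounded partial quotients. If $\ell$ is drawn from a density, the
excess is asymptotic in probability to
$\frac{3}{2\pi^{2}}\ln\ln n\,\ln\ln\ln n$.
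\end{abstract}

Nothing obliges the timer of a traffic light to be commensurate with the time
that a car needs to pass. Fix $0<p<q=1-p$ and a \emph{real} number $\ell\geq1$.
Call slot $i\geq1$ red if $\lfloor(i-1)/\ell\rfloor$ is even, and green
otherwise. Take independent increments with
\[
\begin{array}{lll}
\Pp\{X_i=1\}=p, & \Pp\{X_i=0\}=q & \text{if slot $i$ is red;}\\
\Pp\{X_i=0\}=p, & \Pp\{X_i=-1\}=q & \text{if slot $i$ is green.}
\end{array}
\]
The line length is given by $S_0=0$ and $S_j=\max\{S_{j-1}+X_j,0\}$. Put
\[
M_n=\max_{0\leq j\leq n}S_j,\qquad Y_n=M_n-\log_{q^2/p^2}(n).
\]

For integer $\ell$, this is the model of Finch and Louchard \cite{FL1,FL2}.
Using the Poisson clumping heuristic \cite{Ald}, they found coefficients
$\varepsilon>0$ for $\ell\leq3$ in the formula
\begin{equation}\label{clump}
\Pp\{M_n\leq k\}=\exp\left[-\varepsilon n\left(\frac{p^2}{q^2}\right)^{k}\right]+o(1)
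\quad\text{as $n\to\infty$, uniformly in integers $k$.}
\end{equation}
With Latouche and Meini \cite{FLLM}, they continued numerically to integers
$\ell\geq4$. According to \eqref{clump}, the block length affects only
$\varepsilon$, and the excess $Y_n$ is bounded in probability.

We determine exactly how far this formula extends. Let $\alpha=1/(2\ell)$. If
$\alpha=[0;a_1,a_2,\ldots]$ is irrational, let $P_s/Q_s$ be its convergents,
with $Q_0=1$, and let $s(x)$ be the largest $s$ such that $Q_s\leq x$. We write
w.h.p.\ for ``with probability tending to $1$''.

\begin{itemize}
\item[(I)] \emph{Formula \eqref{clump} holds for some $0<\varepsilon<\infty$ if
and only if $\ell$ is rational with odd denominator in lowest terms.}

\item[(II)] \emph{There is $c(p)>0$ such that, for every irrational $\ell$,
\[
Y_n\geq c(p)\,s\bigl(\sqrt{\ln n}\bigr)\quad\text{w.h.p.}
\]
along any sequence of $n$ for which $n/2+O(n/\ln n)$ of the first $n$ slots are
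red. The sequence $n=Q_s$ always qualifies. The sequence of all $n$ qualifies
if $\ln Q_{s+1}=O(Q_s)$, in particular if $\ell$ is not a Liouville number. If
the partial quotients are bounded, then $Y_n/\ln\ln n$ lies between two
positive constants w.h.p.}

\item[(III)] \emph{Given $\omega_n\to\infty$, there is an irrational $\ell$ for
which $Y_n$ has exact order $s(\sqrt{\ln n})$ and $Y_n\leq\omega_n$ w.h.p. For
every irrational $\ell$, we have $Y_n/\ln n\to0$ in probability. But given
positive $\delta_n\to0$, there is an irrational $\ell$ for which
$Y_n\geq\delta_n\ln n$ w.h.p.\ along one subsequence and
$Y_n\leq-\delta_n\ln n$ w.h.p.\ along another.}

\item[(IV)] \emph{If $\ell$ is drawn from any probability density on
$[1,\infty)$, independently of the arrivals, then
\[
\frac{Y_n}{\ln\ln n\,\ln\ln\ln n}\longrightarrow\frac{3}{2\pi^2}
\]
in probability, jointly over $\ell$ and the arrivals. For almost every fixed
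$\ell$, however, this ratio tends to $\infty$ in probability along a
subsequence.}
\end{itemize}
The constant in (IV) does not depend on $p$. The examples in (III) show that
the order of the bound in (II) can be attained, and that its restriction on $n$
cannot be dropped.

The ``if'' half of (I) uses the classical excursion method \cite{Igl,KD} and is
included to complete the equivalence; we do not evaluate $\varepsilon$. The new
content concerns irrational $\ell$. Walks whose step laws follow a rotation are
studied in \cite{GS}. The running surplus of red over green slots is the
deterministic random walk of \cite{AK}, which is unbounded by a theorem of
Kesten \cite{Kes2}. That alone says little about $M_n$: the surplus must occur
often enough, over intervals of the right length, to coincide with a rare burst
of arrivals.

The closest antecedents of (IV) are also due to Kesten \cite{Kes1}. He showed
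that the unnormalized discrepancy of $\alpha,2\alpha,\ldots,N\alpha$ and its
running maximum, divided by $\ln N\ln\ln N$, tend in measure to $2/\pi^2$ and
$3/\pi^2$. Borda \cite{Bor} found a stable limit law for the running maximum of
the deterministic random walk. The queue requires a quantity not covered by
these results. It is a maximum over all starting points, but only over lengths
within about $\sqrt N$ of a given $N$.

Here is the connection. Let $f$ have period $1$, with $f=1$ on $[0,1/2)$ and
$f=-1$ on $[1/2,1)$. Define
\[
D_m(x)=\sum_{j=0}^{m-1}f(x+j\alpha),\qquad F(j)=D_j(0),\qquad
H(m)=\max_x|D_m(x)|,
\]
\[
r=q/p,\qquad\mu=q-p,\qquad L=\log_r(n).
\]
The red surplus in slots $i+1,\ldots,j$ is $F(j)-F(i)=D_{j-i}(i\alpha)$. Let
$W$ be the walk from $0$ that steps $+1$ when a car arrives and $-1$ otherwise.
Then
\[
2(X_{i+1}+\cdots+X_j)=W_j-W_i+F(j)-F(i)
\]
hence
\begin{equation}\label{max}
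L+2Y_n=2M_n=\max_{0\leq i\leq j\leq n}\left[W_j-W_i+F(j)-F(i)\right].
\end{equation}
We use three standard estimates, in which (as later) $c$ denotes a positive
constant:
\begin{align}
\Pp\{\sup\nolimits_mW_m\geq y\}&\leq r^{-y};\label{w1}\\
\Pp\{W_m\geq y\}&\leq r^{-y}e^{-(y-\mu m)^2/(2m)}
 &&\text{if }y\geq-\mu m;\label{w2}\\
\Pp\{W_m\geq y\}&\geq c\,r^{-y}/\sqrt m
 &&\text{if }y=\mu m+O(\sqrt m),\ m\text{ large.}\label{w3}
\end{align}
The first holds because $r^{W_m}$ is a martingale. The second is Chernoff's
bound, from $\Ee(re^t)^{W_1}=qe^t+pe^{-t}\leq e^{\mu t+t^2/2}$ at
$t=y/m-\mu\geq-2\mu\geq-\ln r$. The third follows from
$\Pp\{W_m=y\}=r^{-y}\Pp\{W_m=-y\}$ and the de Moivre--Laplace local limit
theorem.

\section{Traffic Light: Rational $\ell$}

Write $\ell=a/b$ in lowest terms. Two examples show the role of parity:
$\ell=5/3$ gives the balanced cycle RRGGRGGRRG, whereas $\ell=3/2$ gives RRG.

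\subsection{Odd Denominator}

The multiples of $\alpha=b/(2a)$ run through all multiples of $1/(2a)$ modulo
$1$, hence $F$ has period $2a$. The chain $(S_j,\,j\bmod2a)$ is irreducible. It
is positive recurrent because, away from $0$, the drift per period is $-a\mu$.
Cut the path of $S$ into excursions at its zeroes. Let $e_i(k)$ be the
probability that an excursion starting at time $i$ reaches $k$.

Let $\tau_k$ be the first $j$ with $X_{i+1}+\cdots+X_j=k$, and let $E_k$ be the
event that $\tau_k$ is finite and these sums are positive for $i<j\leq\tau_k$.
Mark with a tilde the law in which $p$ and $q$ are exchanged. Under that law
the drift is positive. A path of $W$ with displacement $w$ has likelihood ratio
$r^{-w}$, hence
\[
e_i(k)=r^{-2k}\,\tilde{\Ee}\left[r^{F(\tau_k)-F(i)};E_k\right].
\]
Under $\tilde{\Pp}$, the residues $\tau_k\bmod2a$ form a Markov chain on the
red residues. All its transition probabilities are positive, since the sums can
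stay level through any slot.

Also $E_k$ decreases to an event $E_\infty$. Replace $E_k$ by $E_h$, let
$k\to\infty$ using convergence of this finite chain, and then let $h\to\infty$.
We obtain
\[
r^{2k}e_i(k)\longrightarrow c_i,
\]
where $c_i$ is a positive multiple of $\tilde{\Pp}(E_\infty)$. Slot $1$ is red,
so $c_0>0$.

By the ergodic theorem, $(\pi_i+o(1))n$ excursions start in residue $i$ before
time $n$, where $\pi_i>0$. When the excursions are listed separately for each
starting residue, the lists are independent and each is i.i.d. For every
$\delta>0$, therefore, $\Pp\{M_n\leq k\}$ lies between the two products
\[
\prod_{i=0}^{2a-1}\left[1-e_i(k+1)\right]^{(1\pm\delta)\pi_in}
\]
up to $o(1)$. This gives \eqref{clump} with
$\varepsilon=r^{-2}\sum_i\pi_ic_i$ when $k-L/2$ is bounded. Monotonicity in $k$
gives uniformity.

\subsection{Even Denominator}

Now $\alpha$ has odd denominator $a$, and $F(j)=j/a+O(1)$. For later use,
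consider any sequence of colours with $F(j)=\rho j+O(1)$ and $\rho\neq0$.

If $\rho>0$, let $m=\lfloor L/(\mu+\rho/2)\rfloor$. By \eqref{w3}, w.h.p.\ $W$
rises by at least $\mu m$ on one of $\lfloor n/m\rfloor$ disjoint intervals of
length $m$. Hence $2M_n\geq(\mu+\rho)m-O(1)$.

If $\rho<0$, then $\Ee r^{W_1+\rho}<1$, so $\Ee z^{W_1+\rho}<1$ for some $z>r$.
Markov's inequality, summed over the pairs in \eqref{max}, gives
$\Pp\{M_n\geq k\}=O(nz^{-2k})$.

In both cases
\begin{equation}\label{bias}
\operatorname{sgn}(\rho)\,Y_n\geq c\ln n\quad\text{w.h.p.}
\end{equation}
This proves (I) for rational $\ell$. The irrational case will follow from (II).

\section{Traffic Light: Irrational $\ell$}

Let $\|x\|$ be the distance from $x$ to the nearest integer, and put
\[
\theta_s=Q_s\alpha-P_s,\qquad y_s=\frac1{Q_s|\theta_s|}.
\]
We recall from \cite{Khi1} that
\[
\frac1{2Q_{s+1}}<|\theta_s|<\frac1{Q_{s+1}},\qquad
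a_{s+1}<y_s<a_{s+1}+2,\qquad Q_{s+2}\geq2Q_s.
\]
Thus $\sum_{t>s}1/Q_t\leq4/Q_{s+1}$ and $s(x)=O(\ln x)$. Consecutive
denominators are coprime, and $\|j\alpha\|>|\theta_s|$ for $0<j<Q_s$. Any $Q_s$
consecutive multiples of $\alpha$ come within $2/Q_s$ of every point modulo
$1$. A primed sum is restricted to those $s$ for which $Q_s$ is odd.

\subsection{Red Surplus}

We evaluate $H(m)$ by Ostrowski's method \cite{Ost}; see \cite{RS} for related
exact formulas at $x=0$. Implied constants in this subsection are absolute.
Define
\[
\psi_s(x)=\frac{\|Q_sx\|}{Q_s\theta_s}\quad\text{if $Q_s$ is odd,}\qquad
\psi_s(x)=0\quad\text{if $Q_s$ is even.}
\]
This function has Lipschitz constant at most $2Q_{s+1}$, and
$|\psi_s(x+\alpha)-\psi_s(x)|\leq1/Q_s$.

Let $b\geq0$ be an integer with $bQ_s<Q_{s+1}$. For $0\leq u<b$ and
$0\leq j<Q_s$, the point $x+(uQ_s+j)\alpha$ lies in the arc
\[
\{x+jP_s/Q_s+z\theta_s:\ u\leq z<u+1\}.
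\]
These arcs are disjoint because $b|\theta_s|<1/Q_s$, so $f$ is constant on all
but at most two. Replacing each term of $D_{bQ_s}(x)$ by the mean of $f$ on its
arc therefore costs at most $4$ in total. Now $\sum_{j<Q}f(z+j/Q)$ equals
$f(Qz)$ for odd $Q$ and $0$ for even $Q$, and $\int_0^zf=\|z\|$. Summing the
means gives
\begin{equation}\label{block}
\left|D_{bQ_s}(x)-\psi_s(x+bQ_s\alpha)+\psi_s(x)\right|\leq4.
\end{equation}
In particular,
\begin{equation}\label{DK}
H(Q_s)\leq5,\qquad H(m)\leq5m/Q_s+Q_s,
\end{equation}
hence $H(m)=o(m)$ for fixed $\alpha$.

Given $0\leq m<Q_{\sigma+1}$, set $m_{\sigma+1}=m$ and divide successively:
$m_{s+1}=b_sQ_s+m_s$ with $0\leq m_s<Q_s$. Then
\[
D_m(x)=\sum_{s\leq\sigma}D_{b_sQ_s}(x+m_s\alpha).
\]
Apply \eqref{block} to each term. Since $m_s<Q_s$, replacing
$\psi_s(x+m_s\alpha)$ by $\psi_s(x)$ costs at most $1$. Since
\[
\|(m-m_{s+1})\alpha\|\leq\sum_{s<t\leq\sigma}b_t|\theta_t|\leq\frac4{Q_{s+1}},
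\]
replacing $\psi_s(x+m_{s+1}\alpha)$ by $\psi_s(x+m\alpha)$ costs at most $8$.
Therefore
\begin{equation}\label{cob}
D_m(x)=\sideset{}{'}\sum_{s\leq\sigma}
\frac{\|Q_sx+m\theta_s\|-\|Q_sx\|}{Q_s\theta_s}+O(\sigma+1).
\end{equation}

The terms can be nearly maximized all at once. Given real targets
$z_0,\ldots,z_\sigma$, choose $x_0,\ldots,x_\sigma$ in turn with
$Q_sx_s\equiv z_s\pmod 1$ and $|x_s-x_{s-1}|\leq1/(2Q_s)$. If
$\|i\alpha-x_\sigma\|\leq2/Q_{\sigma+1}$, then
$\|i\alpha-x_s\|\leq4/Q_{s+1}$. Hence any $Q_{\sigma+1}$ consecutive integers
include an $i$ such that
\begin{equation}\label{steer}
y_s\|Q_si\alpha-z_s\|\leq8\quad\text{for all }s\leq\sigma.
\end{equation}
The $s$th term of \eqref{cob} has modulus at most $y_s\|m\theta_s\|$. It equals
this value at $Q_sx\equiv0$ if $\theta_s>0$, and at $Q_sx\equiv-m\theta_s$ if
$\theta_s<0$. Thus
\begin{equation}\label{H}
H(m)=\sideset{}{'}\sum_{s\leq\sigma}y_s\|m\theta_s\|+O(\sigma+1)
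\qquad(0\leq m<Q_{\sigma+1}),
\end{equation}
and any $Q_{\sigma+1}$ consecutive integers include an $i$ such that
\begin{equation}\label{often}
F(i+m)-F(i)\geq H(m)-O(\sigma+1).
\end{equation}

\subsection{Exponential Sums}

The error in \eqref{H} can be as large as the main term, so a lower bound valid
for every $\alpha$ needs a different argument. We collect a fixed gain from
each scale, as in Schmidt's discrepancy bound \cite{Sch}, but our gain is
multiplicative. For a finite set $I$ of nonnegative integers, define
\[
A(I)=\sum_{j\in I}r^{F(j)},\qquad B(I)=\sum_{j\in I}r^{-F(j)},\qquad
g(I)=\sqrt{A(I)B(I)}.
\]
By the Cauchy--Schwarz inequality, $g$ is superadditive on disjoint sets and
$g(I)\geq|I|$. Let $\gamma(x)$ be the infimum of $g(I)/|I|$ over intervals with
$|I|\geq x>0$. This function is nondecreasing, and $1\leq\gamma(x)\leq r^x$.

Let $Q=Q_s\geq3$ be odd. Then $F(j+Q)-F(j)$ is odd, hence nonzero. When $j$
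increases by $1$, this difference changes by
$f(j\alpha+\theta_s)-f(j\alpha)$. A change requires $j\alpha$ to lie in one of
two arcs of length $|\theta_s|$. Each arc is visited at most once by $Q$
consecutive values of $j$. Among any $Q$ consecutive integers there is thus an
interval $J$, of size $\lceil Q/3\rceil$, on which $F(j+Q)-F(j)$ equals a fixed
integer $h\neq0$. Consequently
\[
g\bigl(J\cup(J+Q)\bigr)=\sqrt{(1+r^h)(1+r^{-h})}\;g(J)\geq2\kappa\,g(J),
\qquad\kappa=\frac1{\sqrt{4pq}}>1.
\]

Take an interval $I$ with $4Q\leq|I|<8Q$, and choose $J$ within its second
block of $Q$ integers. Removing $J$ and $J+Q$ from $I$ leaves three intervals,
each of size at least $Q/3$. Hence
\[
g(I)\geq\gamma(Q/3)\bigl[\,|I|+2(\kappa-1)|J|\,\bigr]
\geq\eta\,\gamma(Q/3)\,|I|,\qquad\eta=1+\frac{\kappa-1}{12}.
\]
Every longer interval splits into such intervals $I$, hence
\[
\gamma(4Q)\geq\eta\,\gamma(Q/3).
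\]
For each $i\geq1$, select an odd number from $Q_{9i},Q_{9i+1}$. Each selection
is at least $16$ times the previous one, and the $i$th is at most
$Q_{9i+5}/4$. By induction $\gamma(Q_{9i+5})\geq\eta^i$, and thus
\begin{equation}\label{gamma}
\gamma(x)\geq\eta^{\,s(x)/9-2}\qquad(x\geq1).
\end{equation}

\subsection{Expected Sojourn Time}

For an integer $k\geq1$, let
\[
Z_n(k)=\sum_{0\leq i<j\leq n}\Pp\{X_{i+1}+\cdots+X_j\geq k\},\qquad
G=\sum_{m\geq0}\Pp\{W_m\geq-H(m)\}.
\]
The series $G$ converges because $H(m)=o(m)$. It bounds the expected time that
sums of consecutive $X$'s spend at or above their starting level, from any slot
and in either direction.

Fix $j$ and add $X_j,X_{j-1},\ldots,X_1$ in that order. The partial sums reach
$k$ exactly when $S_j\geq k$, and they do so without overshoot. Hence
\[
Z_n(k)\leq GV,\qquad\text{where }V=\sum_{j\leq n}\Pp\{S_j\geq k\}.
\]
Next suppose that $S$ first reaches $k$ at time $t$. For $j\geq t$, the event
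$S_j\geq k$ requires
\[
X_{t+1}+\cdots+X_j\geq0\quad\text{or}\quad
\max_{t\leq i\leq j}(X_{i+1}+\cdots+X_j)\geq k.
\]
Both events are independent of the first $t$ slots. The second has probability
at most $\Pp\{S_j\geq k\}$. Hence $V\leq\Pp\{M_n\geq k\}(G+V)$. Together with
the union bound, this yields
\begin{equation}\label{Z}
\Pp\{M_n\geq k\}\leq Z_n(k),\qquad\Pp\{M_n<k\}\leq\frac{G^2}{Z_n(k)}.
\end{equation}
These two inequalities take the place of the clumping heuristic.

\subsection{Clump Rate}

Let $n\to\infty$ along a sequence with $F(n)=O(n/\ln n)$. Constants here may
depend on $p$, $\ell$ and the sequence. Put
\[
d=4\sqrt{\ln n},\qquad\Gamma=\gamma(d/4),\qquad
k=\left\lceil\frac{L+\log_r\Gamma}2\right\rceil,\qquad
v=\left\lfloor\frac{2k}d\right\rfloor.
\]
Since $1\leq\Gamma\leq r^{d/4}$, we have $k\asymp d^2$.

We measure time by the clock $T(j)=\mu j+F(j)$. Its steps have modulus at most
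$2$, and $T(j+m)-T(j)\geq\mu m/2-O(1)$ uniformly in $j,m\geq0$. Let $t_u$ be
the first $j\geq0$ with $T(j)\geq ud$, and let $I_u=[t_u,t_{u+1})$. Then
\[
d/4\leq|I_u|=O(d),\qquad T(j)=ud+O(d)\quad\text{for }j\in I_u.
\]
If $i\in I_u$ and $j\in I_{u+v}$, then $T(j)-T(i)=2k+O(d)$. Thus
$m=j-i\asymp d^2$ and
\[
2k-F(j)+F(i)=\mu m+O(\sqrt m),
\]
so \eqref{w3} applies. Let $U$ be the largest integer with $t_{U+v}\leq n$;
then $U\asymp n/d$. Using $A(I_u)B(I_u)\geq(\Gamma d/4)^2$, we find
\[
Z_n(k)\geq\frac{c\,r^{-2k}}d\sum_{u<U}B(I_u)A(I_{u+v})
\geq\frac{c\,r^{-2k}\,\Gamma^2d}{16}\sum_{u<U}\frac{A(I_{u+v})}{A(I_u)}.
\]
The arithmetic mean dominates the geometric mean, and the product telescopes:
\[
\frac1U\sum_{u<U}\frac{A(I_{u+v})}{A(I_u)}
\geq\left[\prod_{u<v}\frac{A(I_{U+u})}{A(I_u)}\right]^{1/U}.
\]
For $u<v$, the points of $I_u$ lie within $O(\ln n)$ of $0$, and those of
$I_{U+u}$ lie within $O(\ln n)$ of $n$. Each factor is therefore
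$r^{F(n)+O(\ln n)}$. Because $v/U=O((\ln n)/n)$, the right side is bounded away
from $0$. Hence
\[
Z_n(k)\geq c'\,nr^{-2k}\Gamma^2\geq c'r^{-2}\,\Gamma\longrightarrow\infty.
\]
From \eqref{Z} and \eqref{gamma} we conclude that, w.h.p.,
\begin{equation}\label{lower}
Y_n\geq\frac12\log_r\Gamma\geq\frac{\log_r\eta}{20}\;s\bigl(\sqrt{\ln n}\bigr).
\end{equation}

By \eqref{DK}, the sequence $n=Q_s$ is admissible. Thus $Y_n$ is unbounded in
probability, which rules out \eqref{clump} and completes (I). If
$\ln Q_{s+1}=O(Q_s)$, take $s=s(\sqrt n)$. Then $c\ln n\leq Q_s\leq\sqrt n$,
and \eqref{DK} gives $F(n)=O(n/\ln n)$ along all $n$.

\subsection{Upper Bound and Examples}

Let $C=9/\mu^2$. For large $m$, Hoeffding's inequality gives
$\Pp\{W_m\geq-H(m)\}\leq e^{-\mu^2m/8}$. So w.h.p.\ no pair with
$j-i>C\ln n$ contributes to \eqref{max}. Applying \eqref{w1} from each starting
point $i$, we have
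\begin{equation}\label{upper}
\Pp\left\{2Y_n\geq\max_{m\leq C\ln n}H(m)+x\right\}\leq r^{-x}+o(1)
\end{equation}
uniformly in $x\geq0$. For bounded partial quotients, $s(x)\asymp\ln x$, and
$H(m)=O(\ln m)$ by \eqref{H}. Then \eqref{lower} and \eqref{upper} both have
order $\ln\ln n$, which completes (II).

For the first example in (III), take $a_s=2$ for all odd $s$. Then $Q_s$ is odd
exactly when $s$ is even, and in that case $y_s<4$. By \eqref{H},
$H(m)=O(s(m)+1)$, so \eqref{lower} holds along all $n$. Choose
$a_2,a_4,\ldots$ increasing so fast that $Q_{s+2}\geq Q_s^3$ for all $s$ and
$s(\sqrt{\ln n})=o(\omega_n)$. Then $s(C\ln n)\leq s(\sqrt{\ln n})+2$ for large
$n$, and \eqref{upper} matches \eqref{lower} up to a constant factor.

For arbitrary irrational $\ell$, \eqref{upper} gives $Y_n\leq o(\ln n)$ w.h.p.
In the other direction, let $N=\lfloor L/\mu\rfloor$. By \eqref{w3}, w.h.p.\
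$W$ rises by at least $L-2\log_rN$ on one of $\lfloor n/N\rfloor$ disjoint
intervals of length $N$. Hence $2Y_n\geq-2\log_rN-H(N)$ w.h.p., and
$Y_n/\ln n\to0$ in probability.

Finally, given $\delta_n\to0$, let $O_h^{\pm}$ be the interior of the set of
$\alpha\in(0,1/2)$ for which
\[
\Pp\{\pm Y_n\geq\delta_n\ln n\}>1-1/h\quad\text{for some }n>h.
\]
Consider a reduced fraction $P/Q\in(0,1/2)$ with $Q$ odd. As $\alpha$ tends to
$P/Q$ from the right, the colour of each slot is eventually constant, and the
limiting sequence has $F(j)=j/Q+O(1)$. From the left the same is true with
$F(j)=-j/Q+O(1)$, since $f(0-)=-1$.

The law of $Y_n$ depends only on the first $n$ colours. By \eqref{bias}, each
of $O_h^+$ and $O_h^-$ therefore contains an open interval with endpoint $P/Q$.
These sets are thus open and dense. By Baire's theorem, an irrational $\alpha$
belongs to all of them, and (III) follows.

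\section{Traffic Light: Random $\ell$}

Convergence in measure passes to absolutely continuous laws, so we may take
$\alpha$ uniform on $(0,1/2)$. Let $N\to\infty$ through the integers, and put
\[
K=\ln N,\qquad\Lambda=K\sqrt{\ln K},\qquad
H_\beta=\max_{|m-N|\leq N^\beta}H(m)\quad(0<\beta<1).
\]
Define the \emph{quality} of a reduced fraction $a/b$ to be
$y=b^{-2}|\alpha-a/b|^{-1}$. The convergent $P_s/Q_s$ has quality $y_s$. By
Legendre's criterion, every fraction of quality greater than $2$ is a
convergent.

Let $\Omega_N$ be the set of irrational $\alpha$ for which no fraction with
$b\leq2N$ has quality greater than $\Lambda$. Its complement has measure
$O(\sum_{b\leq2N}1/(\Lambda b))=o(1)$.

We need one counting remark. For any real $x$, only $O(1)$ reduced fractions
with $b$ in a dyadic range $[B,2B)$ satisfy $|x-a/b|=O(b^{-2})$. The reason is
that such fractions are more than $1/(4B^2)$ apart.

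\subsection{Odd Convergents}

Let $R(\alpha,x)$ be the sum of the qualities exceeding $2$ over reduced
fractions with $b\leq x$. Write $R=R_{\rm odd}+R_{\rm even}$ according to the
parity of $b$. By the counting remark, changing the threshold $2$ to another
positive constant alters these sums by $O(\ln x)$. Also
\[
R(\alpha,x)=\sum_{s\leq s(x)}a_{s+1}+O(\ln x).
\]
Khinchin \cite{Khi2} proved that $(a_1+\cdots+a_s)/(s\ln s)\to1/\ln2$ in
measure. L\'evy \cite{Lev} proved that $(\ln Q_s)/s\to\pi^2/(12\ln2)$ almost
everywhere. Since partial sums of the $a_s$ are increasing, these combine to
give
\begin{equation}\label{R}
\frac{R(\alpha,x)}{\ln x\,\ln\ln x}\longrightarrow\frac{12}{\pi^2}
\quad\text{in measure.}
\end{equation}

To isolate the odd denominators, we double $\alpha$. The map $a/b\mapsto2a/b$
is a bijection of the rationals. If $b$ is odd, it preserves the denominator
and halves the quality (now measured against $2\alpha$). If $b$ is even, it
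halves the denominator and doubles the quality. Hence
\[
R(2\alpha,x)=\tfrac12R_{\rm odd}(\alpha,x)+2R_{\rm even}(\alpha,2x)+O(\ln x).
\]
The difference $R_{\rm even}(\alpha,2x)-R_{\rm even}(\alpha,x)$ lies between
$0$ and $R(\alpha,2x)-R(\alpha,x)$, which is negligible by \eqref{R}. Hence, in
measure,
\[
\tfrac32R_{\rm odd}(\alpha,x)=2R(\alpha,x)-R(2\alpha,x)+o(\ln x\,\ln\ln x).
\]
Applying \eqref{R} to both $\alpha$ and $2\alpha$, we deduce
\begin{equation}\label{Rodd}
\frac{R_{\rm odd}(\alpha,x)}{\ln x\,\ln\ln x}\longrightarrow\frac8{\pi^2}
\quad\text{in measure.}
\end{equation}

\subsection{Red Surplus}

Fix $\beta$ and let $\alpha\in\Omega_N$. Use \eqref{H} with
$\sigma=s(2N)=O(K)$ and $|m-N|\leq N^\beta$. Put $s^*=s(N^\beta)$.

If $s>s^*$, replacing $m$ by $N$ changes $y_s\|m\theta_s\|$ by at most
$N^\beta/Q_s\leq1$. If $s\leq s^*$, the term is at most $y_s/2$. Conversely,
apply \eqref{steer} to the indices $s<s^*$, with all targets $1/2$. Because
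$Q_{s^*}\leq N^\beta$, some admissible $m$ has $y_s\|m\theta_s\|\geq y_s/2-8$
for all these $s$. The one remaining index has $y_{s^*}\leq\Lambda$. Hence
\begin{equation}\label{window}
H_\beta=\frac12\sideset{}{'}\sum_{Q_s\leq N^\beta}y_s
+\sideset{}{'}\sum_{N^\beta<Q_s\leq2N}y_s\|NQ_s\alpha\|+O(\Lambda).
\end{equation}

We show that $\|NQ_s\alpha\|$ may be replaced by its mean $1/4$, at a cost
$o(K\ln K)$ in measure. By \eqref{R}, the terms with $N/K^2<Q_s\leq2N$ may be
discarded. For each reduced $a/b\in(0,1)$ with $b$ odd and
$N^\beta<b\leq N/K^2$, define functions of $\alpha$ by
\[
u_{a/b}=y\cdot\mathbf 1\{2<y\leq\Lambda\},\qquad
w_{a/b}=u_{a/b}\cdot\left(\|Nb\alpha\|-\tfrac14\right),
\]
where $y$ is the quality of $a/b$. On $\Omega_N$, the remaining cost is
$\sum w_{a/b}+O(K)$.

The function $u_{a/b}$ is supported in an interval of length $b^{-2}$ centred
at $a/b$. Its supremum and total variation are $O(\Lambda)$, and
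$\int u_{a/b}^2\,d\alpha\leq2\Lambda/b^2$. We expand
$\int(\sum w_{a/b})^2d\alpha$ over pairs $a/b$, $a'/b'$ with $b\leq b'$.

First let $b'\leq K^2b$. By the counting remark, at any $\alpha$ each fraction
has $O(\ln K)$ such partners with $u\neq0$. Since
$2|w_{a/b}w_{a'/b'}|\leq u_{a/b}^2+u_{a'/b'}^2$, these pairs contribute
\[
O(\ln K)\sum\int u_{a/b}^2\,d\alpha=O(K\Lambda\ln K).
\]

Now let $b'>K^2b$. The function $w_{a/b}u_{a'/b'}$ is supported in an interval
of length $1/b'^2$, so its total variation is $O(\Lambda^2(1+Nb/b'^2))$. The
other factor $\|Nb'\alpha\|-1/4$ has a primitive of size $O(1/(Nb'))$.
Integration by parts gives
\[
\int w_{a/b}w_{a'/b'}\,d\alpha
=O\left(\frac{\Lambda^2}{b'^2}\left[\frac{b'}N+\frac b{b'}\right]\right)
=O\left(\frac{\Lambda^2}{K^2b'^2}\right).
\]
The integral vanishes unless $|a'/b'-a/b|\leq b^{-2}$. For given $a'/b'$, this
leaves $O(K)$ choices of $a/b$. Since $\sum_{a'/b'}1/b'^2=O(K)$, these pairs
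contribute $O(\Lambda^2)$.

Altogether
\[
\int\left(\sum w_{a/b}\right)^2d\alpha=O\left(K^2(\ln K)^{3/2}\right)
=o\left((K\ln K)^2\right),
\]
and Chebyshev's inequality justifies the replacement. From \eqref{Rodd} and
\eqref{window} it follows that
\begin{equation}\label{Hbeta}
\frac{H_\beta}{K\ln K}\longrightarrow
\frac8{\pi^2}\left(\frac\beta2+\frac{1-\beta}4\right)
=\frac{2(1+\beta)}{\pi^2}\quad\text{in measure.}
\end{equation}

\subsection{Clump Rate}

Take $N=\lfloor L/\mu\rfloor$, so that $K=\ln\ln n+O(1)$. We show that the
queue selects $\beta=1/2$. Probabilities now refer to the arrivals, and all
estimates are uniform over $\alpha\in\Omega_N$.

With $\sigma=s(2N)$, we have
$Q_{\sigma+1}<Q_\sigma y_\sigma\leq2N\Lambda\leq N^2$. Choose $m$ attaining
$H_{1/2}$. By \eqref{often}, every stretch of $2N^2$ slots contains an interval
of length $m$ whose red surplus is at least $H_{1/2}-O(K)$. This gives
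$\lfloor n/(2N^2)\rfloor$ disjoint intervals. By \eqref{w3}, $W$ rises by at
least $L-3\log_rN$ on each of them with probability at least $cN^{5/2}/n$,
independently. Hence
\begin{equation}\label{low2}
2Y_n\geq H_{1/2}-O(K)\quad\text{w.h.p.}
\end{equation}
The only property of $\alpha$ used here was $Q_{\sigma+1}\leq N^2$.

For the upper bound, fix $1/2<\beta<1$ and put
$k=\lceil(L+H_\beta)/2+\log_rN\rceil$. We have
\[
Z_n(k)\leq n\sum_{m\geq1}\Pp\{W_m\geq2k-H(m)\}.
\]
By \eqref{w1}, the terms with $|m-N|\leq N^\beta$ sum to at most
$3Nr^{H_\beta-2k}$.

For the other terms, note that \eqref{H} gives $H(m)=O(K\Lambda)$ when
$m\leq2N$. Since $H$ is subadditive, $H(m)\leq K^3(1+m/N)$ for all $m$, once
$N$ is large. Thus $y=2k-H(m)$ satisfies
\[
y\geq-\mu m,\qquad|y-\mu m|\geq\mu|m-N|/2\qquad(|m-N|>N^\beta).
\]
In this range, $(m-N)^2/m$ is at least $N^{2\beta-1}/2$ if $m\leq2N$, and at
least $m/4$ if $m>2N$. So $H(m)=o((m-N)^2/m)$ uniformly. By \eqref{w2}, these
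terms sum to at most
\[
r^{-2k}\sum_{|m-N|>N^\beta}\exp\left[-\frac{\mu^2(m-N)^2}{16m}\right]
=o(r^{-2k}).
\]
Therefore $Z_n(k)=O(1/N)$, and \eqref{Z} gives
\[
2Y_n\leq H_\beta+O(K)\quad\text{w.h.p.}
\]
Combine this with \eqref{Hbeta} and \eqref{low2}, and let $\beta$ decrease to
$1/2$. We obtain, in probability,
\[
M_n=\log_{q^2/p^2}(n)+\left(\frac3{2\pi^2}+o(1)\right)\ln\ln n\,\ln\ln\ln n.
\]

It remains to treat a fixed typical $\ell$. The Duffin--Schaeffer conjecture,
proved in \cite{KM}, states the following. If $\Psi\geq0$ and
$\sum\varphi(b)\Psi(b)/b=\infty$, where $\varphi$ is Euler's function, then
almost every $\alpha$ has infinitely many reduced solutions of
$|\alpha-a/b|\leq\Psi(b)/b$. Take
$\Psi(b)=1/(b\ln b\,\ln\ln b\,\ln\ln\ln b)$ for large odd $b$, and $0$
otherwise. The series diverges because $\varphi(b)/b$ has positive mean over
odd $b$. Hence infinitely many odd $Q_s$ satisfy
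\[
y_s\geq\ln Q_s\,\ln\ln Q_s\,\ln\ln\ln Q_s.
\]
For each large such $s$, choose $n$ with $N=Q_{s+1}^2$. By L\'evy's theorem,
$K\sim2\ln Q_s$ and $Q_{s(2N)+1}\leq N^2$, so \eqref{low2} applies. By
\eqref{steer} and \eqref{H}, $H_{1/2}\geq y_s/2-O(K)$. Thus
$Y_n/(K\ln K)\to\infty$ in probability along these $n$, and (IV) is proved.

\medskip
We leave two questions open. Does $Y_n/\ln\ln n$ converge in probability when
$\ell=\sqrt2$? For random $\ell$, does the remainder in (IV), divided by
$\ln\ln n$, have a limit law? The analogue of the latter question for Kesten's
discrepancy theorems is listed as open in \cite{Bor}.

\end{document}
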